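\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bI}{\mathbf I}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\btau}{\boldsymbol\tau}

\begin{document}

\begin{center}
{\LARGE Testing uniformity of ambiguous rotations:\\[4pt]
the null distribution by averaging over circles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Uniformity of the orientations of symmetrical objects can be tested by
transforming them to tensors and measuring the length of the sample mean.
A short proof is given of the large-sample null distribution of this
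statistic, for every finite symmetry group. It uses the central limit theorem
and the average of a polynomial over a circle, and needs no representation
theory. It shows also that the result stated by Arnold, Jupp and Schaeben needs
correction: the degrees of freedom change for the tetrahedral and odd dihedral
groups, and the limit is a weighted sum of chi-squared variables for the
icosahedral group and the even dihedral groups other than $D_2$. The weights
are found explicitly. Hexagonal crystals serve as an example.
\end{abstract}

\section{Introduction}

Orientations of crystals and of earthquake mechanisms are rotations that can be
observed only modulo a finite subgroup $K$ of $SO(3)$. Arnold, Jupp \& Schaeben
(2017), referred to below as AJS, analysed such data by embedding $SO(3)/K$ in a
space of tensors. Their Proposition~1, which we take as their main result,
concerns the large-sample null distribution of the associated test of
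uniformity. It extends the cases $K=C_1$ (Downs, 1972; Mardia \& Jupp, 2000,
p.~287) and $K=D_2$ (Arnold \& Jupp, 2013, \S3). Hielscher \& Lippert (2021)
generalized the embeddings, proved that they have mean zero under uniformity,
and bounded the dimensions of the spaces that they span.

AJS state their proposition without proof. There are two established routes to
results of this type. One is the theory of Sobolev tests (Gin\'e, 1975;
Prentice, 1978), which works with eigenspaces of the Laplacian on the sample
space. The other splits each tensor space into irreducible representations of
$SO(3)$, locates the embedding among these, and applies Schur's orthogonality
relations. Here we show that neither is needed. Given one vector of a uniformly
rotated frame, each of the other vectors is uniform on a circle. A single
formula for averages over circles then both diagonalizes the statistic and gives
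all the covariances. The group enters only through the angles between the
vectors of its frame.

The averaging formula is classical, being a form of the Funk--Hecke theorem
(M\"uller, 1966). It is proved here in a few lines, so that we assume only the
multivariate central limit theorem and standard formulae for Legendre
polynomials (Szeg\H{o}, 1975, Ch.~IV).

Parts of the proposition of AJS are false as printed. We therefore prove a
corrected version, for the same groups and the same embeddings, and list the
differences in \S3.2. All our comparisons refer to the arXiv text of AJS; we
have not been able to consult the full text of the later journal version.

\section{Frames and their embeddings}

\subsection{Frames}

An element $[\bU]$ of $SO(3)/K$ is represented by a frame of unit vectors
$\bu_i=\bU\ba_i$, where the $\ba_i$ form a fixed frame of the shape given in
Table~1. The uniform distribution of $[\bU]$ is obtained by taking $\bU$ to be
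uniform on $SO(3)$, i.e.\ to have the distribution that is invariant under left
and right multiplication.

\subsection{Embeddings}

For a unit vector $\bx$, put $\btau_m(\bx)=\otimes^m\bx-\E(\otimes^m\by)$, where
$\by$ is uniform on the sphere $S^2$. By Archimedes' theorem, $\bx^\T\by$ is
uniform on $[-1,1]$, and so
\begin{equation}
\langle\btau_m(\bx),\btau_m(\bx')\rangle
 =(\bx^\T\bx')^m-\frac12\int_{-1}^1c^m\,dc .
\label{inner}
\end{equation}
The tensor $\E(\otimes^m\by)$ is zero for odd $m$. For even $m$ it is the
symmetrization of $(m+1)^{-1}\otimes^{m/2}\bI_3$, because both tensors are
symmetric and have inner product $1/(m+1)$ with every $\otimes^m\bx$. Thus the
embeddings $\bt$ in Table~1 are exactly those in Table~2 of AJS. Where $\bt$ has
several components, $\|\bt\|^2$ is the sum of their squared norms. By
(\ref{inner}), $\rho^2=\|\bt([\bU])\|^2$ does not depend on $\bU$.

\begin{table}[ht]
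\centering
\caption{Frames and embeddings; here $r\ge3$.}
\smallskip
{\small
\begin{tabular}{lll}
\hline
$K$ & Frame & $\bt$\\
\hline
$C_1$ & $\bu_1,\bu_2,\bu_3$ orthonormal
      & $(\btau_1(\bu_1),\btau_1(\bu_2),\btau_1(\bu_3))$\\
$C_2$ & $\bu_0,\bu_1$ orthonormal
      & $(\btau_1(\bu_0),\btau_2(\bu_1))$\\
$C_r$ & as for $D_r$, with unit normal $\bu_0$
      & $(\btau_1(\bu_0),\sum_{i=1}^r\btau_r(\bu_i))$\\
$D_2$ & $\bu_1,\bu_2,\bu_3$ orthonormal
      & $(\btau_2(\bu_1),\btau_2(\bu_2),\btau_2(\bu_3))$\\
$D_r$ & $\bu_1,\dots,\bu_r$ equally spaced on a great circle
      & $\sum_{i=1}^r\btau_r(\bu_i)$\\
$T$   & $\bu_1,\dots,\bu_4$ with $\bu_i^\T\bu_j=-1/3$ for $i\ne j$
      & $\sum_{i=1}^4\btau_3(\bu_i)$\\
$O$   & $\bu_1,\bu_2,\bu_3$ orthonormal
      & $\sum_{i=1}^3\btau_4(\bu_i)$\\
$Y$   & $\bu_1,\dots,\bu_6$ with $|\bu_i^\T\bu_j|=5^{-1/2}$ for $i\ne j$
      & $\sum_{i=1}^6\btau_{10}(\bu_i)$\\
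\hline
\end{tabular}}
\end{table}

\section{The test of uniformity}

\subsection{Large-sample distribution}

Let $\bar\bt$ be the mean of $\bt$ over a random sample
$[\bU_1],\dots,[\bU_n]$. The test rejects uniformity for large values of
\[
Q=n\|\bar\bt\|^2,\qquad\mbox{or equivalently of}\qquad S=(\nu/\rho^2)\,Q ,
\]
where $\nu$ is a positive integer. Let $P_l$ be the Legendre polynomial of
degree $l$, so that $P_l(1)=1$ and
$\frac12\int_{-1}^1P_kP_l\,dc=\delta_{kl}/(2l+1)$. For $0\le l\le m$ put
$\gamma_{m,l}=\frac12\int_{-1}^1c^mP_l(c)\,dc$. This is zero if $m-l$ is odd. If
$m-l$ is even then Rodrigues' formula and $l$ integrations by parts give
\begin{equation}
\gamma_{m,l}=2^{-l-1}\binom ml\int_{-1}^1c^{m-l}(1-c^2)^l\,dc
 =\frac{m!}{(m-l)!!\,(m+l+1)!!}.
\label{gamma}
\end{equation}
Put also $\alpha_j=4^{-j}\binom{2j}{j}$. Arrows denote convergence in
distribution as $n\to\infty$, and chi-squared variables in a sum are
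independent.

\medskip
\noindent{\bf Proposition 1}

{\itshape
Under uniformity, the following hold.
\begin{enumerate}
\item[(i)] (a) For $K=C_1$, $D_2$, $T$, $O$, and $D_r$ with $r\ge3$ odd, take
$\nu=9$, $10$, $7$, $9$ and $2r+1$, respectively. Then $S\to\chi^2_\nu$.

(b) For $K=D_r$ with $r\ge4$ even,
\[
Q\to r^2\sum_{l=2,4,\dots,r}\gamma_{r,l}
 \bigl(\alpha_{l/2}^2+2\alpha_r\delta_{lr}\bigr)\chi^2_{2l+1},
\]
and for $K=Y$,
\[
Q\to\frac{1152}{5525}\,\chi^2_{13}+\frac{1024}{818125}\,\chi^2_{21}.
\]
Neither of these limits is a multiple of a chi-squared variable.

\item[(ii)] For $K=C_2$,
\[
Q=(1/3)S_R+(2/15)S_B .
\]
Here $S_R=3n\|\bar\bu_0\|^2$ and
$S_B=(15/2)n\{\mathrm{tr}(\bar\bT^2)-1/3\}$ are the Rayleigh and Bingham
statistics, formed from the sample means $\bar\bu_0$ of $\bu_0$ and $\bar\bT$ of
$\bu_1\bu_1^\T$. They are asymptotically independent, with limits $\chi^2_3$ and
$\chi^2_5$.

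\item[(iii)] For $K=C_r$ with $r\ge3$,
\[
Q=(1/3)S_R+Q_D ,
\]
where $Q_D$ is the value of $Q$ for the corresponding $D_r$-frames. The
statistics $S_R$ and $Q_D$ are asymptotically independent, $S_R\to\chi^2_3$, and
$Q_D$ has the limit given by (i).
\end{enumerate}
}

\subsection{Comparison with the earlier statement}

AJS assert that $S\to\chi^2_\nu$ for all the groups in (i). For $C_1$, $D_2$ and
$O$ their statement agrees with ours. For $T$ and for $D_r$ with $r$ odd, their
Table~4 has $\nu=10$ and $\nu=(r+1)(r+2)/2$, which are too large. For $T$ this
can be seen directly: since $\sum_i\bu_i=\mathbf0$, the tensor $\bt$ is
traceless, and so lies in a space of dimension 7. For the groups in (i)(b), the
assertion fails for every $\nu$.

Parts (ii) and (iii) are those of AJS with the normalization corrected: their
identities hold when $S$ is replaced by $Q$ in (ii), and each factor
$\nu/\rho^2$ is inverted in (iii). The corrections to (i) carry over to the
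dihedral term of (iii).

\section{Proof of Proposition 1}

\subsection{Averages over circles}

Consider the polynomial functions on $S^2$ of degree at most $l$ that are
orthogonal, under the uniform distribution, to all those of lower degree. These
are the spherical harmonics of degree $l$, but we need only the definition just
given. Let $\bh_l$ be a column vector whose entries form an orthonormal basis of
this space, with $\bh_0=1$. Then, for $\bx$ in $S^2$ and $-1\le c\le1$,
\begin{equation}
\mbox{the mean of $\bh_l$ over the circle $\{\by\in S^2:\bx^\T\by=c\}$ is
$P_l(c)\,\bh_l(\bx)$.}
\label{circle}
\end{equation}
To prove this, let $f$ be an entry of $\bh_l$ and let $\phi(c)$ be its mean over
the circle. Take $\bx$ as the third coordinate axis. The mean of
$y_1^iy_2^jy_3^k$ is zero if $i+j$ is odd, and is otherwise a constant multiple
of $(1-c^2)^{(i+j)/2}c^k$. Hence $\phi$ is a polynomial of degree at most $l$.
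For $\by$ uniform on $S^2$ and any polynomial $g$, conditioning on $\bx^\T\by$
gives
\begin{equation}
\E\{g(\bx^\T\by)f(\by)\}=\frac12\int_{-1}^1g(c)\phi(c)\,dc .
\label{cond}
\end{equation}
The left side is zero whenever $g$ has degree less than $l$, so $\phi$ is a
multiple of $P_l$. Since $\phi(1)=f(\bx)$, this proves (\ref{circle}).

We use (\ref{circle}) twice. First, (\ref{circle}) and (\ref{cond}) give the
coefficients of the polynomial $\by\mapsto g(\bx^\T\by)$ in the orthonormal
basis, so that
\begin{equation}
g(\bx^\T\by)=\sum_{l=0}^{\deg g}
 \Bigl(\frac12\int_{-1}^1gP_l\,dc\Bigr)\,\bh_l(\bx)^\T\bh_l(\by).
\label{expand}
\end{equation}
Taking $g=P_l$ and $\by=\bx$, and averaging over $\bx$, shows that $\bh_l$ has
$2l+1$ entries.

Secondly, let $\ba$ and $\bb$ be unit vectors and let $\bU$ be uniform on
$SO(3)$. Replacing $\bU$ by $\bU\bR$, where $\bR$ is an independent uniform
rotation about $\ba$, changes neither $\bU\ba$ nor the distribution of $\bU$.
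So, given $\bU\ba=\bx$, the vector $\bU\bb$ is uniform on the circle
$\bx^\T\by=\ba^\T\bb$. As $\bU\ba$ is uniform on $S^2$, (\ref{circle}) gives
\begin{equation}
\begin{split}
\E\{\bh_k(\bU\ba)\bh_l(\bU\bb)^\T\}
 &=P_l(\ba^\T\bb)\,\E\{\bh_k(\bU\ba)\bh_l(\bU\ba)^\T\}\\
 &=\begin{cases}
   P_l(\ba^\T\bb)\,\bI_{2l+1},&k=l,\\
   \mathbf0,&k\ne l.
  \end{cases}
\end{split}
\label{cov}
\end{equation}
This special case of Schur's relations has thus been obtained by conditioning
alone.

\subsection{A general frame}

Let $\bt=\sum_{i=1}^N\btau_m(\bU\ba_i)$, where $\ba_1,\dots,\ba_N$ are any unit
vectors. For $1\le l\le m$ put
\[
\bz_l=n^{-1/2}\sum_{s=1}^n\sum_{i=1}^N\bh_l(\bU_s\ba_i),
\qquad
b_l=\sum_{i=1}^N\sum_{j=1}^NP_l(\ba_i^\T\ba_j).
\]
The right side of (\ref{inner}) is the expansion (\ref{expand}) for $g(c)=c^m$
with the term $l=0$ removed. Summing over all pairs of vectors in the sample
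gives
\begin{equation}
Q=\sum_{l=1}^m\gamma_{m,l}\|\bz_l\|^2 .
\label{Q}
\end{equation}
By (\ref{cov}), the $\bz_l$ have mean zero, are uncorrelated, and have variances
$b_l\bI_{2l+1}$. By the central limit theorem they converge jointly to
independent normal vectors, and so
\begin{equation}
Q\to\sum_{l=1}^m\lambda_l\,\chi^2_{2l+1},
\qquad\lambda_l=\gamma_{m,l}\,b_l .
\label{limit}
\end{equation}
Only degrees $l$ with the parity of $m$ contribute. Taking expectations in
(\ref{Q}) with $n=1$ gives $\rho^2=\sum_l(2l+1)\lambda_l$. Hence, if $\rho^2>0$
and all but one of the weights $\lambda_l$ vanish, then $S\to\chi^2_\nu$ with
$\nu=2l+1$.

It remains to insert the angles from Table~1. The sums $b_l$ are familiar from
spherical designs (Delsarte et al., 1977) and, after scaling, as squared
bond-orientational order parameters (Steinhardt et al., 1983).

\subsection{Polyhedral and polygonal frames}

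For $T$, $m=3$, $b_1=4(1-3/3)=0$, and $\rho^2=32/9$ by (\ref{inner}). Only $l=3$
remains, so $\nu=7$. For $O$, $m=4$, $b_2=3\{1+2P_2(0)\}=0$, and $\rho^2=6/5$.
Only $l=4$ remains, so $\nu=9$.

For $Y$, $m=10$ and $b_l=6\{1+5P_l(5^{-1/2})\}$ for even $l$. The numbers
$q_l=5^{l/2}P_l(5^{-1/2})$ satisfy the Legendre recurrence
$(l+1)q_{l+1}=(2l+1)q_l-5lq_{l-1}$, which gives
\[
q_0,\dots,q_{10}=1,\ 1,\ -1,\ -5,\ -5,\ 11,\ 41,\ 29,\ -125,\ -365,\ -131 .
\]
Thus $b_2=b_4=b_8=0$, $b_6=396/25$ and $b_{10}=2964/625$. Multiplying by
$\gamma_{10,6}=32/2431$ and $\gamma_{10,10}=256/969969$ gives the stated
weights.

For $D_r$ with $r\ge3$, $m=r$. The generating function
$\sum_lP_l(\cos\theta)w^l=(1-we^{\mathrm i\theta})^{-1/2}
(1-we^{-\mathrm i\theta})^{-1/2}$ gives
$P_l(\cos\theta)=\sum_{j=0}^l\alpha_j\alpha_{l-j}e^{\mathrm i(l-2j)\theta}$.
Summing over $\theta=2\pi k/r$ retains only the frequencies divisible by $r$,
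which for $l\le r$ are $0$ and $\pm r$. Therefore
\[
b_l=r\sum_{k=1}^rP_l\{\cos(2\pi k/r)\}
 =r^2\bigl(\alpha_{l/2}^2+2\alpha_r\delta_{lr}\bigr),
\]
where $\alpha_{l/2}$ is read as zero for odd $l$. If $r$ is odd then $\lambda_r$
is the only non-zero weight, so $\nu=2r+1$. If $r$ is even then (\ref{limit}) is
the stated limit.

If $W$ denotes the limit in (\ref{limit}) then
$\{\E(e^{-wW})\}^{-2}=\prod_l(1+2\lambda_lw)^{2l+1}$ for $w\ge0$. So $W$ can be
a multiple of a chi-squared variable only if its non-zero weights are equal. For
$Y$ they differ. For $D_r$ with $r$ even, (\ref{gamma}) shows that
$\lambda_2/\lambda_4$ is $18/11$ if $r=4$ and $16(r+5)/\{9(r-2)\}>1$ if
$r\ge6$. This proves (i) for all groups other than $C_1$ and $D_2$.

\subsection{Embeddings with several components}

Apply (\ref{Q}) to each component of $\bt$, noting that $\gamma_{1,1}=1/3$ and
$\gamma_{2,2}=2/15$. The resulting vectors $\bz_l$ are jointly asymptotically
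normal, with covariances given by (\ref{cov}).

For $C_1$, the three vectors $\bz_1$ are uncorrelated, since $P_1(0)=0$. So
$Q\to(1/3)\chi^2_9$, while $\rho^2=3$. For $D_2$, since $P_2(0)=-1/2$, the three
vectors $\bz_2$ have joint variance
$(3/2)(\bI_3-\mathbf1\mathbf1^\T/3)\otimes\bI_5$, where $\mathbf1=(1,1,1)^\T$.
This is $3/2$ times an orthogonal projection of rank 10. So
$Q\to(1/5)\chi^2_{10}$, while $\rho^2=2$. This completes (i).

For $C_r$ with $r\ge2$, the first component contributes
$n\|\bar\bu_0\|^2=S_R/3$ to $Q$, so that $S_R=\|\bz_1\|^2\to\chi^2_3$. If
$r\ge3$ then the second component contributes $Q_D$. If $r=2$ then it
contributes $n\|\bar\bT-\bI_3/3\|^2=(2/15)S_B$, so that
$S_B=\|\bz_2\|^2\to\chi^2_5$. Since $P_1(\ba_0^\T\ba_i)=0$ for $i\ge1$,
(\ref{cov}) shows that the vector $\bz_1$ of the first component is uncorrelated
with every $\bz_l$ of the second. The two contributions are therefore
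asymptotically independent. This proves (ii) and (iii). \hfill$\square$

\section{Example}

For hexagonal crystals, $K=D_6$ and Proposition~1 gives
\[
Q\to\frac67\,\chi^2_5+\frac{27}{154}\,\chi^2_9+\frac{843}{8008}\,\chi^2_{13}.
\]
The mean of this limit is $405/56$, which agrees with the value of $\rho^2$ in
Table~4 of AJS. The same check for $Y$ returns their value $18816/6875$. With
their choice $\nu=28$ for $D_6$, the limit of $S$ has variance about 123,
whereas $\chi^2_{28}$ has variance 56.

If a statistic with a chi-squared limit is wanted for the groups in (i)(b), it
is enough to change the weights in (\ref{Q}). By (\ref{expand}) with $g=P_l$,
\[
\sum_{l:\,\lambda_l>0}\frac{\|\bz_l\|^2}{b_l}
 =\sum_{l:\,\lambda_l>0}\frac{2l+1}{n\,b_l}
  \sum_{s,s'=1}^n\ \sum_{i,j=1}^N
  P_l\bigl(\ba_i^\T\bU_s^\T\bU_{s'}\ba_j\bigr).
\]
By \S4.2, this statistic is asymptotically chi-squared under uniformity, with
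$r(r+3)/2$ degrees of freedom for $D_r$ with $r\ge4$ even, and 34 for $Y$. For
hexagonal crystals it is compared with $\chi^2_{27}$.

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arnold, R. \& Jupp, P.E. (2013). Statistics of orthogonal axial frames.
\emph{Biometrika} {\bf100}, 571--586.
\item Arnold, R., Jupp, P.E. \& Schaeben, H. (2017). Statistics of ambiguous
rotations. arXiv:1701.01579. Journal version: \emph{J. Multivariate Anal.}
{\bf165} (2018), 73--85.
\item Delsarte, P., Goethals, J.M. \& Seidel, J.J. (1977). Spherical codes and
designs. \emph{Geom. Dedicata} {\bf6}, 363--388.
\item Downs, T.D. (1972). Orientation statistics. \emph{Biometrika} {\bf59},
665--676.
\item Gin\'e, E. (1975). Invariant tests for uniformity on compact Riemannian
manifolds based on Sobolev norms. \emph{Ann. Statist.} {\bf3}, 1243--1266.
\item Hielscher, R. \& Lippert, L. (2021). Locally isometric embeddings of
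quotients of the rotation group modulo finite symmetries.
\emph{J. Multivariate Anal.} {\bf185}, 104764. arXiv:2007.09664.
\item Mardia, K.V. \& Jupp, P.E. (2000). \emph{Directional Statistics}.
Chichester: Wiley.
\item M\"uller, C. (1966). \emph{Spherical Harmonics}. Lecture Notes in
Mathematics 17. Berlin: Springer.
\item Prentice, M.J. (1978). On invariant tests of uniformity for directions and
orientations. \emph{Ann. Statist.} {\bf6}, 169--176.
\item Steinhardt, P.J., Nelson, D.R. \& Ronchetti, M. (1983).
Bond-orientational order in liquids and glasses. \emph{Phys. Rev. B} {\bf28},
784--805.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. Providence:
American Mathematical Society.
\end{list}}

\end{document}
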